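# Prophet Inequalities with Correlated Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kroll and Reiffenhäuser showed that posted prices are 4-competitive for XOS agents whose valuations, budgets and price sensitivities are drawn independently across agents. Neither their prices nor their benchmark depend on the sensitivities. We ask whether the sensitivities need to be independent at all. We keep valuations and budgets independent across agents, fix the arrival order, and let the sensitivities be arbitrarily correlated with everything else.

Then no pricing rule is constant-competitive. With $m$ items, every rule that observes only past purchases loses a factor $\Omega(\log\log m)$, even if it posts dynamic, personalized, randomized bundle prices and knows the joint distribution. Under a fixed tie-breaking convention, this holds already for a budget-free mix of value maximizers and utility maximizers with i.i.d. XOS valuations. The bound is tight for XOS instances in which each agent's distribution is invariant under permuting the items. For all XOS instances, randomized static anonymous bundle prices are $O(\sqrt{\log m})$-competitive, and a randomized truthful online mechanism that asks agents for their types is 23-competitive.

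## 1 Introduction

### 1.1 Background and Motivation

In an online combinatorial auction, agents arrive one at a time and buy bundles of the remaining items. For utility maximizers with independent XOS valuations, pricing each item at half its expected contribution to the optimum is 2-competitive [FGL15]. This *half-pricing rule* is 4-competitive for budgeted agents [FLP19] and for value maximizers [DMZ22].

Kroll and Reiffenhäuser [KR26] unify these results. Each of their agents draws a valuation $v_i$, a budget $B_i$ and a *price sensitivity* $\sigma_i\in[0,1]$. It then maximizes value minus $\sigma_i$ times price, paying no more than its value or its budget. If types are independent across agents, the half-pricing rule is 4-competitive. Without budgets the ratio is $4-2\sigma_{\min}$, where $\sigma_{\min}$ is the least possible sensitivity.

Independence is a stronger assumption for sensitivities than for valuations. A valuation describes what an advertiser needs. A sensitivity is a setting of its bidding software, and whoever chooses that setting may know about the rest of the market. The assumption also looks removable, because the prices, the benchmark and the ratio 4 are the same for every distribution of sensitivities. So we ask:

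> *If valuations and budgets are independent across agents, does it matter how the objectives are chosen?*

For the half-pricing rule it does. Take items $0,\dots,N$, fix $0<\varepsilon<1/3$, and let $\pi_t=1+t/N$ and $\psi(p)=10+p-\varepsilon p^2/4$. Agent 1 is unit-demand, with value 15 for item 0 and $\psi(\pi_t)$ for item $t\ge1$. Agent 2 values only a uniformly random item $T\ge1$, at $2N\pi_T$. The half-prices are $7.5$ for item 0 and $\pi_t$ for item $t$.

With independent sensitivities in $[1-\varepsilon,1]$, the ratio is at most $2+2\varepsilon$. Now let $\sigma_1=\psi'(\pi_T)$, which lies in the same interval. Agent 1 buys item $T$, so the welfare is at most 12 against an optimum above $2N$.

A better rule would simply refuse to sell to agent 1. The real question is whether some rule always works.

### 1.2 Our Results

Throughout, valuations are XOS, the pairs $(v_i,B_i)$ are independent, and the arrival order is fixed. The sensitivities may depend on the whole profile. Agents break ties as specified in Section 2.

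**No Constant Ratio.** As in [KR26], a pricing rule may choose each agent's bundle prices as any function of the earlier purchases.

**Theorem 1.1** (Informal version of Theorem 4.1). *Fix any two distinct sensitivities. There are instances with $m$ items and i.i.d. pairs $(v_i,B_i)$, using only these two sensitivities, on which every pricing rule has competitive ratio $\Omega(\log\log m)$. If one of the sensitivities is 0, no budgets are needed.*

Each sensitivity carries only one bit. In our instance, many agents write their bits into the set of unsold items. Other agents, simply by buying their favorite bundle, decode these bits and take items that later agents need. The seller can prevent this only by giving up most of the welfare.

**Upper Bounds.** Call an instance *symmetric* if the law of each $(v_i,B_i)$ is invariant under permuting the items. The instances of Theorem 1.1 are symmetric. On symmetric instances, randomized static anonymous bundle prices are $O(\log\log m)$-competitive (Theorem 3.5). The optimal ratio for this class is therefore $\Theta(\log\log m)$. Without symmetry, such prices are $O(\sqrt{\log\min\{n,m\}})$-competitive for $n$ agents (Theorem 3.3).

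**A Truthful Mechanism.** A seller who receives reports can withdraw every bundle that an agent would have bought under *some* sensitivity. The remaining items then carry no information about the future. This gives a randomized truthful mechanism with ratio 23 (Theorem 3.6). Hence the gap between posted prices and truthful online mechanisms is unbounded.

None of our upper bounds uses any knowledge of the sensitivities. We make no claims about running time.

### 1.3 Further Related Work

**Prophet Inequalities and Prices.** For independent utility maximizers, every online allocation algorithm can be replaced by posted prices without loss [BHK+24]. With budgets and independent stochastic objectives, the dynamic prices of [KR26] lose at most a factor 2 against the best online algorithm. Theorem 1.1 rules out any constant-factor statement of this kind in our model, since an algorithm that ignores incentives is still 2-competitive. Feldman, Gravin and Lucier [FGL15] raised the different question of an adversary who picks the arrival order after seeing the valuations. Our order is fixed and public.

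**Correlation.** Prophet inequalities have been studied under linear correlations [ISW20], pairwise independence [AW26] and Markov random fields [LPS24, GGPS25]. There the values themselves are correlated, so the allocation problem changes. Here only the incentives change. Closest in spirit to our separation is [ABF+15], where value queries improve the revenue of sequential pricing under correlated values.

**Techniques.** We use the resampling argument of [FGL15] and the deviation inequality of [FLP19, KR26]. Lemma 3.1 is a form of the standard supporting-prices argument, see [Dob16]. Lemma 3.4 uses the description-length method of adaptive data analysis [DFH+15]. The decoding agents in Section 4 implement random coding with a likelihood decoder, as in [YAG13]. That adding a large constant removes the complementarities of a monotone function is folklore.

## 2 Preliminaries

**Problem Formulation.** There is a set $M$ of $m$ items, and agents $1,\dots,n$ arrive in this order. Agent $i$ has a budget $B_i\in(0,\infty]$, a sensitivity $\sigma_i\in[0,1]$, and an XOS valuation $v_i$, that is, a maximum of nonnegative additive functions. The capped valuation $\hat v_i=\min\{v_i,B_i\}$ is also XOS [FLP19, Lemma 3.1]. An *instance* is a joint distribution of the types under which the pairs $(v_i,B_i)$ are independent. For a vector $w\in\mathbb R^M$ we write $w(S)=\sum_{j\in S}w_j$.

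**Posted Price Mechanisms.** A *pricing rule* offers agent $i$ a price $p_i(S)\in[0,\infty]$ for each bundle $S$. The prices may depend on the instance and on the earlier purchases $S_1,\dots,S_{i-1}$. The empty bundle is free, and a bundle containing a sold item costs $\infty$. A rule is *static and anonymous* if the price of an unsold bundle depends only on the bundle. A randomized rule is a distribution over rules, drawn independently of the types.

**Agents' Objectives.** Agent $i$ buys a bundle maximizing $v_i(S)-\sigma_ip_i(S)$ subject to $p_i(S)\le\hat v_i(S)$. Ties go to the higher value, then to the lower price, and then to the first bundle in a fixed order that starts with $\emptyset$. For every bundle $S$,

$$\hat v_i(S_i)\ge p_i(S_i)\qquad\text{and}\qquad \hat v_i(S_i)\ge\hat v_i(S)-p_i(S).\tag{1}$$

The second inequality is trivial if $p_i(S)>\hat v_i(S)$. Otherwise the agent may buy $S$, so $v_i(S_i)\ge v_i(S)-p_i(S)$, and also $B_i\ge\hat v_i(S)$.

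Suppose all nonempty bundles have positive prices. For each such price $p$ in use, take the agent's most valuable bundle $S$ of that price, breaking ties by the fixed order. Call it a *candidate* if $p\le\hat v_i(S)$. The candidates do not depend on $\sigma_i$. The agent buys one of them if there is one, and otherwise buys nothing.

**Liquid Welfare Objective.** The liquid welfare [DPL14] of an allocation is $\sum_i\hat v_i(S_i)$. Let $\mathrm{OPT}\in(0,\infty)$ be the expectation of its maximum. A mechanism with expected liquid welfare $W$ has competitive ratio $\mathrm{OPT}/W$.

Let $(O_1,\dots,O_n)$ be an optimal allocation. Choose weights $w_j\ge0$, zero on unallocated items, with $w(S)\le\hat v_i(S)$ for $S\subseteq O_i$ and equality for $S=O_i$. We make these choices after a uniformly random relabeling of the items, so their law is permutation invariant on symmetric instances. Put

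$$b_j=\mathbb E[w_j],\qquad \Psi(x)=\sum_{j\in M}\mathbb E\min\{w_j,xb_j\}.$$

Then $b(M)=\mathrm{OPT}$ and $\Psi(x)\le x\,\mathrm{OPT}$.

## 3 Approximation Guarantees

### 3.1 Item Prices and Flat Fees

We begin with two rules that tolerate any correlation. The first can be analyzed separately in each realization.

**Lemma 3.1.** *Let $W_x$ be the expected liquid welfare of the item prices $xb_j$. Then $2W_x\ge\Psi(2x)-\Psi(x)$.*

*Proof.* Let $p_j=xb_j$, and let $Y$ be the final set of sold items. By (1), the liquid welfare is at least $p(Y)$. Applying (1) to $\{j\in O_i\setminus Y:w_j\ge p_j\}$ shows that it is also at least $\sum_{j\notin Y}(w_j-p_j)^+$. So twice the welfare is at least

$$\sum_j\min\{p_j,(w_j-p_j)^+\}=\sum_j\big(\min\{w_j,2p_j\}-\min\{w_j,p_j\}\big).\qquad\square$$

A *selection* picks subsets $G_i\subseteq O_i$, each determined by $O_i$ and its weights. Its *mass* is $A=\mathbb E\sum_iw(G_i)$. The *$x$-high selection* is $G_i=\{j\in O_i:w_j>xb_j\}$, and its mass is at least $\mathrm{OPT}-\Psi(x)$.

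Fix a selection. For each $i$ separately, keep $(v_i,B_i)$ and resample the other agents and the relabeling. Let $\tilde G_i$ be the resulting selected set, and let $\tilde w_i$ be its weight vector, extended by zero. The triples $(v_i,B_i,\tilde w_i)$ are independent across agents, and

$$\tilde w_i(S)\le\hat v_i(S),\qquad \sum_i\mathbb E\,\tilde w_i(M)=A,\qquad\sum_i\mathbb E\,\tilde w_{ij}\le b_j.$$

Let $R_i$ be the set of items available to agent $i$. If each $R_i$ is determined by the earlier valuations and budgets, it is independent of $\tilde w_i$. Since $R_i\supseteq R_{n+1}$, we then have

$$\mathbb E\sum_i\tilde w_i(M\setminus R_i)\le\mathbb E\,b(M\setminus R_{n+1}).\tag{2}$$

This is the step that correlated sensitivities can break. The *flat fee* $f>0$ protects it. This rule charges $f$ for every nonempty unsold bundle with $b(S)\le f$, and offers no other nonempty bundle.

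**Lemma 3.2.** *Suppose a selection has mass $A$, and every nonempty $G_i$ satisfies $w(G_i)\ge2f$ and $b(G_i)\le f$. Then the flat fee $f$ achieves $W\ge A/4$.*

*Proof.* Each agent has at most one candidate. So the purchases do not depend on the sensitivities, and (2) applies. By (1) with $S=\tilde G_i\cap R_i$,

$$\hat v_i(S_i)\ge\tfrac12\tilde w_i(M)-\tilde w_i(M\setminus R_i).\tag{3}$$

The revenue is at least $b(M\setminus R_{n+1})$ and at most the liquid welfare. Summing (3) therefore gives $W\ge A/2-W$. $\square$

**Theorem 3.3.** *Let $\mu=\min\{n,m\}$ and $k=1+\lceil\sqrt{\log_2(8\mu)}\rceil$. Every instance admits a randomized static anonymous pricing rule with competitive ratio at most $12k+8$.*

*Proof.* Let $x=2^k$. By Lemma 3.1,

$$2\sum_{r=-2}^{k-1}W_{2^r}\ge\Psi(x)-\mathrm{OPT}/4.\tag{4}$$

Take the $x$-high selection and the fees $f_r=2^{(k-1)r}\mathrm{OPT}/(8\mu)$ for $0\le r\le k-1$. At most $\mu$ sets $G_i$ are nonempty, so those of weight below $2f_0$ have mass at most $\mathrm{OPT}/4$.

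Assign each other set to the largest $r$ with $w(G_i)\ge2f_r$. If $r<k-1$, then $b(G_i)\le w(G_i)/x\le f_r$. If $r=k-1$, then $b(G_i)\le\mathrm{OPT}\le f_r$. By Lemma 3.2, four times the total welfare of these $k$ flat fees is at least $\frac34\mathrm{OPT}-\Psi(x)$.

Use each item pricing in (4) with probability $2/(6k+4)$ and each flat fee with probability $4/(6k+4)$. Then $(6k+4)W\ge\mathrm{OPT}/2$. $\square$

### 3.2 Symmetric Instances

In this subsection the instance is symmetric and $m$ is large. Scale values so that $\mathrm{OPT}=m$, which gives $b_j=1$ for all $j$. Let $x$ be the least power of two that is at least $\max\{256,\log_2m\}$.

For $x\le f\le4m$, the *ladder* with base $f$ charges for a nonempty bundle $S$ the least number $2^df/4$, with integer $d\ge0$, that is at least $x|S|/4$. Purchases under this rule do depend on the sensitivities. But there are few purchases, so the sensitivities have few ways to influence the outcome.

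**Lemma 3.4.** *Suppose a selection commutes with item permutations and has mass $A$. Suppose every nonempty $G_i$ satisfies $f/2\le w(G_i)\le4m$, and $x<w_j\le\sqrt f$ for all $j\in G_i$. Then the ladder with base $f$ achieves*

$$W\ge A/2-O\big(m\log\log m/\sqrt x\big).$$

*Proof.* A subset of a nonempty $\tilde G_i$ costs at most $\max\{f/4,x|\tilde G_i|/2\}\le\tilde w_i(M)/2$ while unsold. So (3) holds, and it remains to bound $\mathbb E\sum_i\tilde w_i(M\setminus R_i)$.

Let $N$ be the number of nonempty purchases and $\phi$ the final fraction of sold items. The expected revenue is at most $m$, so $\mathbb EN\le4m/f$ and $\mathbb E\phi\le4/x$.

The ladder uses $D\le2+\log_2m$ prices. Each finite string $c$ of these prices defines a run as follows. An agent with at least one candidate consumes the next symbol and receives its candidate of that price. It receives nothing if there is no such candidate or no symbol is left. The available sets $R_i^c$ of this run depend only on earlier valuations and budgets. The true run is the run of some random string $c^*$ of length $N$.

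For fixed $Y,J\subseteq M$, a uniform permutation maps $J$ into $Y$ with probability at most $(|Y|/m)^{|J|}$. Condition on the multiset of entries of $\tilde w_i$, whose positions are then uniformly random. Expanding $\prod_j\big(1+(e^{\tilde w_{ij}/\sqrt f}-1)\mathbf 1\{j\in Y\}\big)$ and using $e^a-1\le2a$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\frac{\tilde w_i(Y)-2\tilde w_i(M)|Y|/m}{\sqrt f}\Big)\le1.$$

Define

$$Z^c=\sum_i\Big(\tilde w_i(M\setminus R_i^c)-2\tilde w_i(M)\frac{|M\setminus R_i^c|}{m}\Big).$$

Conditioning on one agent at a time yields $\mathbb E\exp(Z^c/\sqrt f)\le1$ for every fixed $c$. Since $\sum_c(2D)^{-|c|}=2$, we get $\mathbb E[(2D)^{-N}\exp(Z^{c^*}/\sqrt f)]\le2$. By Jensen's inequality,

$$\mathbb EZ^{c^*}\le\sqrt f\,\big(\ln2+\mathbb EN\ln(2D)\big)=O\big(m\log\log m/\sqrt x\big).$$

Finally, the variables $\tilde w_i(M)\le4m$ are independent with total mean at most $m$. Their sum therefore has second moment at most $5m^2$. By Cauchy–Schwarz, $\mathbb E[2\phi\sum_i\tilde w_i(M)]\le2m\sqrt{20/x}$. Adding the last two bounds proves the lemma. $\square$

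**Theorem 3.5.** *Every symmetric instance admits a randomized static anonymous pricing rule with competitive ratio $O(\log\log m)$.*

*Proof.* Theorem 3.3 covers bounded $m$. For large $m$, take the $x$-high selection. Sets of weight above $4m$ satisfy Lemma 3.2 with fee $m$. Every other nonempty set has weight in $(f,f^2]$ for one of the $O(\log\log m)$ numbers $f=x^{2^r}\le4m$, $r\ge0$.

Split such a set into its items with $w_j\le\sqrt f$ and the rest, and keep the part of larger total weight. If the first part is kept, it satisfies Lemma 3.4.

If the second part $G$ is kept, then $w(G)\in(f/2,f^2]$ and $|G|\le w(G)/\sqrt f$. So $G$ satisfies Lemma 3.2 for any fee $f'$ with $2f'\le w(G)\le\sqrt f\,f'$. Since $f\ge256$, one of the fees $(f/4)(\sqrt f/2)^s$ with $s\in\{0,1,2\}$ qualifies.

The kept sets have at least half the mass. Give weight 8 to each flat fee, weight 4 to each ladder, and weight 2 to each item pricing in (4) with $k=\log_2x$. The weights sum to $O(\log\log m)$, and the weighted welfare is at least

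$$\tfrac34m-O\big(m(\log\log m)^2/\sqrt x\big)\ge m/2.$$

Choose a rule with probability proportional to its weight. $\square$

### 3.3 A Truthful Mechanism

The *reservation mechanism* starts with $R_1=\{j:b_j>0\}$. It prices each nonempty $S\subseteq R_i$ at the least integer power of two that is at least $16b(S)$. Agent $i$ reports its type, receives the bundle that this type would buy, and pays its price. The mechanism then removes *all* of the agent's candidates from $R_i$.

An agent's report does not affect its own prices, so truthful reporting is weakly dominant. This is not a pricing rule, because a purchase does not reveal the other candidates.

**Theorem 3.6.** *Run the reservation mechanism with probability $1/17$, and each of the item pricings $2^rb$, $-3\le r\le4$, with probability $2/17$. This mechanism is truthful for every outcome of its coin, and its competitive ratio is at most $68/3<23$ on every instance.*

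*Proof.* Consider the reservation mechanism. Let $S_i^*$ be the most expensive candidate of agent $i$, or $\emptyset$ if there is none. The candidates have distinct powers of two as prices, so

$$16\,b(R_i\setminus R_{i+1})\le2p_i(S_i^*)\le2\hat v_i(S_i^*).$$

The sets $S_i^*$ are disjoint. Hence $\mathbb E\,b(M\setminus R_{n+1})\le\mathrm{OPT}/8$.

The sets $R_i$ do not depend on the sensitivities, so (2) applies. For the 32-high selection, (1) gives

$$\hat v_i(S_i)\ge\tilde w_i(M)-32b(\tilde G_i)-\tilde w_i(M\setminus R_i).$$

The reservation mechanism thus achieves at least $\mathrm{OPT}-\Psi(32)-\mathrm{OPT}/8$. By Lemma 3.1, $2\sum_{r=-3}^4W_{2^r}\ge\Psi(32)-\mathrm{OPT}/8$. Altogether $17W\ge\frac34\mathrm{OPT}$. $\square$

## 4 Lower Bound for All Pricing Rules

**Theorem 4.1.** *Fix $0\le\sigma_L<\sigma_H\le1$. For every sufficiently large $m$, there is a symmetric instance with $m$ items, $m$ agents, i.i.d. pairs $(v_i,B_i)$ and sensitivities in $\{\sigma_L,\sigma_H\}$, on which every randomized pricing rule has competitive ratio $\Omega(\log\log m)$. If $\sigma_L=0$, the instance can be taken budget-free.*

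The agents fall into $K$ classes, and the *ordinary* agents of each class contribute $\Omega(m)$ to the optimum. Three kinds of rarer agents obstruct the seller:

- *Hoarders* exhaust the supply if large bundles are cheap.
- If large bundles cost more than small ones, the purchases of *senders* depend on their sensitivities.
- *Blockers* read the resulting bias in the unsold items and buy what higher classes need.

We show that every rule obtains only $O(m)$.

### 4.1 The Instance

Let $\nu_0=\lceil\ln^6m\rceil$ and $\nu_z=\nu_{z-1}^5$. Let $K=\Theta(\log\log m)$ be the largest index with $\nu_K\le\sqrt m$. Put $\gamma=K^{-2}$ and $\varepsilon=\ln^{-2}m$. For $z\in[K]$, put

$$\ell_z=\nu_{z-1}^3,\qquad q_z=\frac{\varepsilon\gamma^3}{32\nu_{z-1}},\qquad D_z=\Big\lceil\frac{2m}{\nu_z}\Big\rceil,\qquad T_z=\Big\lceil\frac m{\nu_z^{3/2}}\Big\rceil.$$

Note that $q_z^2\ell_z\ge\gamma^6\ln^2m/1024=\omega(\ln m)$. A bundle is *$z$-large* if it has at least $\gamma\ell_z$ items. A probability is *negligible* if it is $m^{-\omega(1)}$.

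**Labels and Cards.** Each agent independently draws a *label*. For each $z\in[K]$, it is an ordinary agent of class $z$ with probability $1/\nu_z$. It is a hoarder, a sender or a blocker of class $z$ with probability $\gamma/\nu_z$ each. With the remaining probability it has zero valuation and no budget. Agent $i$ also draws $\lambda_i$ uniformly from $[1,2]$. If its class is $z$, its *cap* is $h=\lambda_i\nu_z$.

Each class has an infinite deck of independent *cards*. A card of class $z$ contains each item independently with probability $\ell_z/m$. Each ordinary agent and each blocker removes the top card $C$ from the deck of its class. The first $D_z$ cards of deck $z$ are *live*. Let $F_z$ be the union of the live cards of all classes above $z$.

**Valuations.** An ordinary agent has no budget and the XOS valuation $h\min\{1,|S\cap C|/\ell_z\}$. Each of the other three kinds has a monotone *score* $g:2^M\to[0,1]$ with $g(\emptyset)=0$.

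- A hoarder has $g(S)=|S|/m$.
- A sender draws a uniform item $j$. Its score is 1 on $z$-large bundles containing $j$, and 0 elsewhere.
- A blocker has independent uniform signs $\kappa_j^u\in\{\pm1\}$ for $j\in C$ and $u\in M$, called its *keys*. It also has independent standard exponential variables $X_{P,u}$ for $P\subseteq C$ and $u\in M$. Its score on $S\neq\emptyset$ is $y/(1+y)$, where

$$y=\max_{P\subseteq C\cap S,\ u\in S}\frac{L(P,u)}{X_{P,u}},\qquad L(P,u)=\prod_{j\in P}(1+q_z\kappa_j^u).$$

These agents have budget $h$ and value $v(S)=\Lambda+\alpha g(S)$ for $S\ne\emptyset$, where $\Lambda=\max\{h,m\alpha\}$. The multiplier $\alpha$ is chosen as follows.

- If $\sigma_L=0$, then $\alpha=4^{-m}h$. In this case we remove the budgets at the end of the proof.
- If $\sigma_L>0$, a hoarder or blocker scales $\alpha$ so that the least gap between distinct values of $\alpha g$ is $2h$. A sender has $\alpha=0$ with probability $1/2$, and otherwise $\ln\alpha$ is uniform on $[-\ln m,\ln m]$.

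Such a valuation is XOS. To support a bundle $S$, spread $v(S)$ evenly over its items. A proper subset then has weight at most $(1-1/m)(\Lambda+\alpha)\le\Lambda$.

**Correlation.** Draw independent uniform signs $\xi_j$ for $j\in M$. If $|F_z|<T_z$, each blocker of class $z$ independently draws a *target*. Every item of $F_z$ is drawn with probability $1/T_z$, and with the remaining probability there is no target. If $|F_z|\ge T_z$, blockers of class $z$ have no targets.

A blocker with target $t$ uses $\kappa_j^t=\xi_j$ for every $j\in C$ that lies on no earlier blocker's card. All other keys are drawn afresh.

A sender with item $j$ has sensitivity $\sigma_L$ if $\xi_j=-1$ and a private fair coin shows heads. Otherwise it has $\sigma_H$. All other agents have $\sigma_L$.

Each $\xi_j$ is copied into at most one key. So, given the labels, decks, targets and the other ingredients of the valuations, all keys are independent uniform signs. Given the labels, the dealt cards are independent. The pairs $(v_i,B_i)$ are therefore i.i.d., and their law is permutation invariant.

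**Lemma 4.2.** *Except with negligible probability, the following event $\mathcal E$ holds for all $z$.*

1. *Each live card of class $z$ has between $\ell_z/2$ and $2\ell_z$ items, of which at most $\gamma\ell_z$ lie on other live cards.*
2. *$|F_z|<T_z$.*
3. *Class $z$ has at least $m/(2\nu_z)$ ordinary agents, and fewer than $D_z$ of its cards are dealt.*

The proof is in the appendix. On $\mathcal E$, give each ordinary agent the items of its card that lie on no other live card. An agent of class $z$ gets value at least $\nu_z/3$, so

$$\mathrm{OPT}\ge(1-o(1))Km/6.\tag{5}$$

### 4.2 Senders and Blockers

By averaging, it suffices to consider a deterministic pricing rule. At step $i$, the *default* is the cheapest nonempty bundle, with ties broken by the fixed order. For $z\ge2$, call the step *$z$-regular* if the default costs at most $\nu_{z-1}/2$ and every $z$-large bundle costs more than $\nu_{z-1}$. No step is 1-regular.

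We define the following objects for every class $z$. They do not depend on the label of agent $i$.

- $C_i^z$ is the top card of deck $z$ just before step $i$.
- $\Delta_i^z$ is the family of all subsets of bundles that cost at most $\lambda_i\nu_z$.
- The *exposed* set $E_i^z$ is the union of the $z$-large members of $\Delta_i^z$ if the step is $z$-regular. Otherwise it is empty.
- $s_i(j)$ counts the senders $i'<i$, of any class $z'$, that bought the default while $j\in E_{i'}^{z'}$.
- With $\theta_z=\gamma^2m/\nu_z$, the *primed* set is $Q_i^z=\{j:s_i(j)\ge\theta_{z-1}\}$.

Fix the prices at step $i$ and the value of $\lambda_i$. Let $a_j^\pm(S)$ be the probability that a class-$z$ sender with item $j$ buys $S$, given $\xi_j=\pm1$. The next lemma is verified in the appendix.

**Lemma 4.3.** *If $j\notin S$, then $a_j^-(S)\le a_j^+(S)$. At a $z$-regular step with default $S^0$, we have $a_j^\pm(S^0)\ge1/2$ for all $j$, and $a_j^+(S^0)-a_j^-(S^0)\ge\varepsilon$ for $j\in E_i^z$.*

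So an item that stays unsold while exposed is slightly more likely to have sign $+1$. A blocker can detect this bias if it can afford bundles with many primed items.

**Definition 4.4.** A *witness* for item $t$ at $(i,z)$ is a set $P\subseteq C_i^z\setminus\{t\}$ with $P\cup\{t\}\in\Delta_i^z$ and $|P\cap Q_i^z|\ge2\gamma\ell_z$. The item is *vulnerable*, written $t\in V_i^z$, if it has at least $m^{-2}\,|\Delta_i^z\cap2^{C_i^z\setminus\{t\}}|$ witnesses.

Since $\emptyset\in\Delta_i^z$, a vulnerable item has at least one witness. Hence vulnerable items, like exposed items, are unsold.

**Lemma 4.5.** *Let $\mathcal G$ be the event that $\mathcal E$ holds and, for all $i$ and $z$, a class-$z$ blocker at step $i$ whose target lies in $V_i^z$ buys its target. Then $\mathcal G$ fails with negligible probability.*

*Proof.* Fix $i$. Let $\mathcal H$ consist of:

- the decks;
- the labels, variables $\lambda$ and targets of agents $1,\dots,i$;
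- the keys and exponential variables of the earlier blockers;
- the earlier purchases.

Condition on $\mathcal H$. We may assume that agent $i$ is a class-$z$ blocker with vulnerable target $t$, that part 1 of $\mathcal E$ holds, and that all cards dealt so far are live. We drop the indices $i$ and $z$.

*The signs are biased.* Let $j$ be an unsold item that lies on no earlier blocker's card. The likelihood of $\mathcal H$ depends on $\xi_j$ only through the earlier senders. A sender who bought $S$ contributes the factor

$$\frac1m\sum_{j'\in M}a_{j'}^{\xi_{j'}}(S)\le1.$$

By Lemma 4.3, changing $\xi_j$ from $+1$ to $-1$ increases no factor, and it decreases at least $s(j)$ factors by at least $\varepsilon/m$ each. It therefore multiplies the likelihood by at most $e^{-\varepsilon s(j)/m}$. Hence

$$\mathbb E[\xi_j\mid\mathcal H,\xi_{-j}]\ge\tanh\frac{\varepsilon s(j)}{2m}.$$

This is always nonnegative. If $j$ is primed, it is at least $\varepsilon\gamma^2/(4\nu_{z-1})=8q/\gamma$.

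*The target has large weight.* Let $P$ be a witness for $t$. It has at most $2\ell$ items, all unsold. At least $\gamma\ell$ of them are primed and lie on no earlier blocker's card.

Reveal the keys $\kappa_j^t$, $j\in P$, one at a time. Their conditional means sum to at least $8q\ell$. By Azuma's inequality, $\sum_{j\in P}\kappa_j^t\ge4q\ell$ except with probability $e^{-4q^2\ell}$. In that case $L(P,t)\ge e^{2q^2\ell}$, because $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$.

Let $\Gamma=\Delta\cap2^C$, and for $u\in M$ put

$$Z_u=\sum_{P\subseteq C:\ P\cup\{u\}\in\Delta}L(P,u).$$

The family $\Gamma$ is closed under subsets, so at least half its members avoid $t$. Thus $t$ has at least $|\Gamma|/(2m^2)$ witnesses. By Markov's inequality, except with probability $2e^{-4q^2\ell}$, at least half of them satisfy the bound above. Then

$$Z_t\ge e^{2q^2\ell}\,|\Gamma|/(4m^2).$$

*The target wins.* For $u\ne t$ the keys are fresh, so $\mathbb E[Z_u\mid\mathcal H]\le|\Gamma|$.

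By the choice of $\alpha$, the blocker buys a bundle of highest score among those costing at most its cap. This bundle contains $P\cup\{u\}$ for the pair that maximizes $L(P,u)/X_{P,u}$ subject to $P\cup\{u\}\in\Delta$. Given the keys, each such pair is the maximizer with probability proportional to $L(P,u)$. So $u\neq t$ with probability at most $\sum_{u\ne t}Z_u/Z_t$.

The blocker therefore misses $t$ with probability at most $2e^{-4q^2\ell}+4m^3e^{-2q^2\ell}$, which is negligible. A union bound over $i$ completes the proof. $\square$

### 4.3 The Welfare of Ordinary Agents

Let $r_i^z$ be the size of the largest subset of $C_i^z$ in $\Delta_i^z$, and let $y_i^z=\min\{1,r_i^z/\ell_z\}$. An ordinary agent of class $z$ at step $i$ gets value at most $2\nu_zy_i^z$. This label has probability $1/\nu_z$, independently of $y_i^z$. So the expected welfare of the ordinary agents is at most

$$2\sum_{i,z}\mathbb E\,y_i^z.\tag{6}$$

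Let $U_i^z=E_i^z\setminus Q_i^z$ be the exposed items that are not yet primed. The next lemma handles arbitrary bundle prices. It shows that a regular step can serve class $z$ only to the extent that its card contains unprimed or vulnerable items.

**Lemma 4.6.** *On $\mathcal E$, every $z$-regular step $i$ satisfies*

$$y_i^z\le\frac{|C_i^z\cap U_i^z|+|C_i^z\cap V_i^z|}{\ell_z}+O\big(\gamma\log(1/\gamma)\big).$$

*Proof.* Drop the indices and let $\Gamma=\Delta\cap2^C$. Discard each member of $\Gamma$ that has at least $3\gamma\ell$ primed items and contains an item $t\notin V$. Removing $t$ from such a member leaves a witness for $t$. So at most $m\cdot|\Gamma|/m^2\le|\Gamma|/2$ members are discarded.

A remaining member either lies inside $V$ or has fewer than $3\gamma\ell$ primed items. In the second case, it either has fewer than $\gamma\ell$ items or lies inside $E$. In every case it has at most $3\gamma\ell$ items outside $U\cup V$. Since $|C|\le2\ell$ and $\Gamma$ is closed under subsets,

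$$2^r\le|\Gamma|\le2\cdot2^{|C\cap(U\cup V)|}\Big(\frac{2e}{3\gamma}\Big)^{3\gamma\ell}.$$

Take logarithms and divide by $\ell$. $\square$

On average, each of the two terms helps only about one class per step.

**Lemma 4.7.** *Both of the following sums are at most $m+o(m)$:*

$$\sum_{i,z}\frac{\mathbb E[\mathbf 1_{\mathcal G}\,|C_i^z\cap U_i^z|]}{\ell_z},\qquad \sum_{i,z}\frac{\mathbb E[\mathbf 1_{\mathcal G}\,|C_i^z\cap V_i^z|]}{\ell_z}.$$

*Proof.* The cards are correlated with earlier purchases. We remove this dependence one item at a time.

*The $t$-free run.* Fix an item $t$. When $|F_z|<T_z$, generate the targets as follows. A class-$z$ blocker draws a uniform *slot* in $[T_z]$. The items of $F_z\setminus\{t\}$ fill the first slots in a fixed order, and $t$ fills slot $T_z$ if $t\in F_z$.

The *$t$-free run* uses the same pricing rule and the same randomness, with two changes. Item $t$ is erased from every card, and the pairs $(P,t)$ are omitted from every blocker's score, an empty maximum being 0. Write $\Pr^t$ for probabilities in this run. It has two properties.

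(a) The event $t\in C_i^z$ in the true run has probability $\ell_z/m$ and is independent of the $t$-free run. Indeed, the position of the top card depends only on labels, and the $t$-free run never uses the indicators of $t$ on the cards.

(b) On $\mathcal E$, the two runs make the same purchases as long as $t$ is unsold in the true run. The changes preserve all sensitivities, all targets other than $t$, and all keys $\kappa_j^u$ with $j,u\ne t$. So an ordinary agent's value and a blocker's score are unchanged on bundles avoiding $t$, and can only fall on the other bundles. A blocker ranks the nonempty bundles within its cap by score, then price, then the fixed order. By the tie-breaking convention, a chosen bundle that avoids $t$ is still chosen, and (b) follows by induction.

*The first sum.* An item of $U_i^z$ is unsold. By (a) and (b), the first sum is at most

$$\frac1m\sum_t\sum_{i,z}{\Pr}^t\big[t\in E_i^z,\ s_i(t)<\theta_{z-1}\big].$$

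Fix $t$. At each step, at most one class has $\theta_z\le s_i(t)<\theta_{z-1}$. These terms total at most $m$.

Now suppose $t\in E_i^z$ and $s_i(t)<\theta_z$. Given the past and $\lambda_i$, Lemma 4.3 shows that a class-$z$ sender increases the count with probability at least $\gamma/(2\nu_z)$. This can happen at most $\theta_z+1\le2\theta_z$ times. So the expected number of such steps is at most $4\gamma m$ per class. The total is at most $m+4K\gamma m=m+o(m)$.

*The second sum.* In the $t$-free run, say that class $z$ *strikes* at step $i$ if $t\in V_i^z$ and agent $i$ is a class-$z$ blocker that draws slot $T_z$. Let $\zeta_i$ be the lowest class that has struck before step $i$, or $\infty$ if none has.

Suppose $\mathcal G$ holds and $t\in C_i^z\cap V_i^z$ in the true run. Then $t$ is unsold, so the runs agree before step $i$. They also agree on the vulnerability of $t$ up to step $i$, because Definition 4.4 uses the card only with $t$ removed.

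The card $C_i^z$ is live, so $t\in F_{z'}$ for all $z'<z$. An earlier strike by such a class would correspond to a true blocker with vulnerable target $t$, and that blocker would have bought $t$. Hence $z\le\zeta_i$. By (a), the second sum is at most

$$\frac1m\sum_t\sum_{i,z}{\Pr}^t\big[t\in V_i^z,\ z\le\zeta_i\big].$$

Fix $t$. The terms with $z=\zeta_i$ total at most $m$. If $t\in V_i^z$ and $z<\zeta_i$, then class $z$ strikes with conditional probability $\gamma/(\nu_zT_z)$. After such a strike, $z<\zeta_{i'}$ fails at every later step $i'$. So the remaining terms total at most

$$\sum_z\frac{\nu_zT_z}{\gamma}\le\sum_z\frac{2m}{\gamma\sqrt{\nu_z}}=o(m).\qquad\square$$

*Proof of Theorem 4.1.* We bound $\sum_{i,z}\mathbb E\,y_i^z$. The complement of $\mathcal G$ contributes $o(1)$, and class 1 contributes at most $m$. The remaining pairs $(i,z)$ fall into three cases.

**Case 1: the step is $z$-regular.** By Lemmas 4.6 and 4.7, these pairs contribute at most $2m+o(m)+O(mK\gamma\log(1/\gamma))=2m+o(m)$.

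**Case 2: the default costs more than $\nu_{z-1}/2$.** Then $y_i^z=0$ unless its price lies in $(\nu_{z-1}/2,2\nu_z]$. A price lies in at most two of these intervals, so these pairs contribute at most $2m$.

**Case 3: some $z$-large bundle costs at most $\nu_{z-1}$.** With probability $\gamma/\nu_{z-1}$, agent $i$ is a hoarder of class $z-1$ and buys at least $\gamma\ell_z$ items. There are only $m$ items, so the expected number of such steps is at most $m/(\gamma\nu_{z-1})^2$. Summed over $z$, this is $o(m)$.

By (6), the ordinary agents obtain at most $10m+o(m)$ in expectation. Every other agent has liquid value at most its cap, which adds at most $6K\gamma m=o(m)$. By (5), the competitive ratio is at least $(1-o(1))K/60=\Omega(\log\log m)$.

Finally, let $\sigma_L=0$ and delete all budgets. A hoarder, sender or blocker values each nonempty bundle between $h$ and $(1+4^{-m})h$. So the run changes only if such an agent sees a price in $(h,(1+4^{-m})h]$. Given the past and the label, $h$ is uniform on $[\nu_z,2\nu_z]$. Over $m$ steps and $2^m$ bundles, the run therefore changes with probability at most $2m\,2^{-m}$. The welfare never exceeds $3m^{3/2}$, so the bound $10m+o(m)$ still holds, as does (5). $\square$

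## 5 Conclusion

Independence of the objectives is essential for constant-competitive posted prices with XOS agents, although the benchmark does not involve the objectives. Without it, the optimal ratio on symmetric instances is $\Theta(\log\log m)$. A truthful mechanism recovers a constant on all instances by asking agents what else they might have bought.

Two questions remain open. Without symmetry, the optimal ratio of pricing rules lies between $\Omega(\log\log m)$ and $O(\sqrt{\log m})$. We also do not know whether some pricing rule is constant-competitive when there are no budgets and all sensitivities are bounded away from zero.

## A Missing Proofs

**Proof of Lemma 4.2.** An item lies on a live card of class $z$ with probability at most $D_z\ell_z/m\le3\nu_{z-1}^{-2}$, independently across items.

The size of a class-$z$ card is binomial with mean $\ell_z$. The number of its items on other live cards is binomial with mean at most $4\ell_z\nu_0^{-2}=o(\gamma\ell_z)$. The size of $F_z$ is binomial with mean at most $4m\nu_z^{-2}=o(T_z)$. The numbers of ordinary agents and of dealt cards in class $z$ are binomial with means $m/\nu_z$ and $(1+\gamma)m/\nu_z$.

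Each of $\gamma\ell_z$, $T_z$ and $m/\nu_z$ is $\omega(\ln m)$. By Chernoff's bound, each of the $O(m)$ conditions fails with negligible probability. $\square$

**Proof of Lemma 4.3.** If the default $S^0$ costs more than $h$, the sender buys nothing under either sensitivity. This cannot happen at a $z$-regular step.

Otherwise, let $S^1$ be the cheapest $z$-large bundle containing $j$, with ties broken by the fixed order. Put $d=p_i(S^1)-p_i(S^0)$. A sender with sensitivity $\sigma$ buys $S^1$ if $p_i(S^1)\le h$, $\alpha>0$ and $\alpha\ge\sigma d$. In all other cases it buys $S^0$. Lowering $\sigma$ can only move the choice to $S^1$, which contains $j$. This proves the first claim.

Now let the step be $z$-regular. If $j\notin E_i^z$, the sender always buys $S^0$. If $j\in E_i^z$, then $p_i(S^1)\le h$ and $\nu_{z-1}/2\le d\le2\nu_z$.

**Case 1: $\sigma_L=0$.** For large $m$ we have $0<\alpha<\sigma_Hd$. So $a_j^+(S^0)=1$ and $a_j^-(S^0)=1/2$.

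**Case 2: $\sigma_L>0$.** The event $\alpha=0$ gives $a_j^\pm(S^0)\ge1/2$. For large $m$, the interval $[\sigma_Ld,\sigma_Hd]$ lies in $[1/m,m]$. Hence

$$a_j^+(S^0)-a_j^-(S^0)=\tfrac12\Pr[\sigma_Ld\le\alpha<\sigma_Hd]=\frac{\ln(\sigma_H/\sigma_L)}{8\ln m}\ge\varepsilon.\qquad\square$$
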